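\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Reachability for Multi-Linear Systems Is Decidable\\ with Three Hyperplanes and Undecidable with Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many hyperplanes are needed to make point-to-point reachability undecidable for multi-linear (piecewise constant derivative) systems. All data are rational, cells of every dimension carry their own velocity, and limits of Zeno trajectories do not count as reached. With at most three hyperplanes the problem is decidable in every dimension. With four it is undecidable, already for a fixed target and a fixed 3-dimensional system cut by the face planes of a tetrahedron. The whole computation takes place on one hypercycle made of two cycles. The main step is of independent interest. We construct a discontinuous map of the plane with only two affine pieces, separated by a line, for which it is undecidable whether the orbit of a rational point enters a fixed half-plane.
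\end{abstract}

\section{Introduction}

A hybrid system couples continuous motion with discrete decisions. To check that it is safe, one must find out whether a bad state can be reached. It is therefore useful to know exactly how simple a system has to be for reachability to be decidable.

A basic test class is formed by the \emph{multi-linear systems}, better known as piecewise constant derivative systems. Here space is cut by finitely many hyperplanes and the velocity is constant on each region. Maler and Pnueli \cite{MP93} proved that reachability is decidable in the plane. Asarin, Maler and Pnueli \cite{AMP95} proved that it is undecidable in dimension three. Much of the later work concerns extensions of the planar case \cite{AMPS12,OT22}.

Tveretina and Funke \cite{TF11} asked how much of the planar theory survives in dimension three. They introduced \emph{hypercycles}, in which several cycles follow each other in a fixed order but with varying numbers of repetitions. They gave an acceleration procedure for \emph{$\lambda$-systems}, where the successive returns of a cycle to a boundary element are collinear. Their work suggests looking for decidability among systems with a simple partition and a simple cyclic structure. The construction of \cite{AMP95} leaves room for this, because it gives each instruction of a machine its own part of the partition.

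There is a similar gap for piecewise affine maps, which arise as return maps of multi-linear systems. Undecidability is known for two variables and many pieces \cite{M90,KCG94}, and for two pieces and many variables \cite{BGM12}; the survey \cite{BGOW25} presents these as separate restrictions. For one variable and two pieces, reachability of a point or an interval is decidable when the map is injective \cite{GKO23}.

\medskip
\noindent\emph{Contribution.} We find the exact number of hyperplanes at which decidability is lost, under the conventions of Section~\ref{sec:basics}.
\begin{enumerate}
\item With at most three hyperplanes, point-to-point reachability is decidable in every dimension (Theorem~\ref{thm:three}). This is an extension of the argument of \cite{MP93}.
\item Two variables and two pieces suffice together. There are positive rational constants $c,K,R$ such that termination of the loop
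\[
\begin{array}{l}
\textbf{while } x\ge -c \textbf{ do}\\
\qquad \textbf{if } x<1/3 \textbf{ then } (x,w):=(-2x,\ -w/R)\\
\qquad \textbf{else } (x,w):=\bigl(1+Rw-(x+w-1)/K,\ -Rw\bigr)
\end{array}
\]
from a given rational point is undecidable (Theorem~\ref{thm:two}). We know of no earlier undecidability result for planar maps with two affine pieces.
\item Point-to-point reachability is undecidable for a fixed system in $\RR^3$ with four planes (Theorem~\ref{thm:four}). The computation runs on a single hypercycle made of two cycles. Neither the dimension nor the number of planes can be lowered.
\end{enumerate}

Two affine pieces leave no room for a table of instructions. We store the program in the ultimately periodic digits of the initial point, and we use the exponent of the second variable as a pointer into these digits. The idea of reading a program from a periodic background comes from Cook's cyclic tag systems \cite{C04}. The idea of passing information through a position modulo a period comes from tag systems \cite{CM64,DM08}.

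\section{Multi-Linear Systems}\label{sec:basics}

Let $\ell_1,\dots,\ell_h$ be nonconstant affine forms on $\RR^n$ with rational coefficients. The \emph{sign vector} of a point lists the signs of these forms at the point, and belongs to $\{-,0,+\}^h$. A \emph{cell} is a nonempty set consisting of all points with a given sign vector. We identify a cell with its sign vector.

\begin{definition}[Multi-linear system]
A multi-linear system with $h$ hyperplanes consists of forms $\ell_1,\dots,\ell_h$ and a rational vector for each cell. We write $f(x)$ for the vector of the cell containing $x$.
\end{definition}

The cells refine every partition into polyhedra built from open or closed half-spaces bounded by the given hyperplanes, so all such partitions are covered. Regions of lower dimension are allowed, as in the example $\mathcal H_2$ of \cite{TF11}.

\begin{definition}[Trajectory]
The trajectory from $x_0$ is a polygonal path with \emph{break points} $x_0,x_1,\dots$, constructed as follows. For all small $t>0$ the points $x_j+tf(x_j)$ lie in one cell $P$. If the vector of $P$ differs from $f(x_j)$, the path ends at $x_j$. Otherwise it follows this ray, and $x_{j+1}$ is the first point with $t>0$ outside $P$. If there is no such point, the ray is the last piece of the path.
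\end{definition}

Thus a trajectory has right derivative $f$, as in \cite{AMP95}. To exclude Zeno behavior, \cite{TF11} also forbids neighboring regions to push against a common boundary. We do not impose that condition: such a boundary is a cell with a vector of its own. The trajectories in our undecidability proof are not Zeno.

\begin{definition}[Signature and hypercycle]
The signature of a trajectory is the sequence of cells of its break points. A trajectory is a hypercycle of two cycles if its signature is $\sigma_1^{a_0}\sigma_2^{b_0}\sigma_1^{a_1}\sigma_2^{b_1}\cdots$, where all exponents are at least $2$ and the nonempty words $\sigma_1,\sigma_2$ have no repeated cells.
\end{definition}

This is a special case of the hypercycles of \cite{TF11}.

\begin{definition}[Reachability problem]
Given a multi-linear system and rational points $x$ and $y$, decide whether $y$ lies on the trajectory from $x$. A point that is only a limit of break points is not regarded as reached.
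\end{definition}

Reachability is recursively enumerable (r.e.), since trajectories can be simulated exactly.

\section{Deciding Reachability for Three Hyperplanes}

By repeating a form if necessary, we assume $h=3$. For a trajectory with break points $x_j$, put $u_j=(\ell_1,\ell_2,\ell_3)(x_j)\in\RR^3$ and let $s_j$ be its sign vector.

The velocity and the cell of the step from $x_j$ depend only on $s_j$. The step ends when some form $\ell_i$ that is nonzero on this cell vanishes, and such an index $i$ can be read off from $s_j,s_{j+1}$. This has three consequences.
\begin{itemize}
\item The vector $u_{j+1}$ is a function of $u_j$ that commutes with positive scaling.
\item Each pair $s,s'$ of consecutive sign vectors determines a rational affine map taking $x_j$ to $x_{j+1}$, and a rational linear map $\Lambda_{ss'}$ taking $u_j$ to $u_{j+1}$. The image of $\Lambda_{ss'}$ lies in a coordinate plane.
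\item The vectors $u$ of sign $s$ whose successor has sign $s'$ are those for which $\Lambda_{ss'}u$ has sign $s'$. They form a convex cone.
\end{itemize}

\begin{lemma}\label{lem:periodic}
In a system with three hyperplanes, every infinite signature is ultimately periodic.
\end{lemma}

\begin{proof}
If $u_j=cu_i$ for some $i<j$ and $c>0$, the claim follows by scaling. Assume that this never happens. Then only finitely many $u_j$ lie on the coordinate axes, and we discard an initial part containing them. A step inside a coordinate plane ends on an axis. Hence every remaining step crosses an open octant, from one coordinate plane to another.

Project the path $u_0u_1\cdots$ radially to the unit sphere. Each step is projected injectively. If two projected steps shared an interior point, their end points would be positively proportional. So the projected path is simple.

The path meets each of the twelve open quarter circles between the axes only at break points. It always leaves a given quarter circle into the same octant. The velocity there points away from the corresponding plane, so the path arrives from the other side. All crossings of this arc therefore have the same direction.

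We now use the Poincar\'e--Bendixson argument, as in \cite{MP93}. The path between two successive crossings, together with the subarc joining them, is a Jordan curve which the later path cannot cross. Hence the crossings are monotone along the arc. Each possible next sign vector corresponds to an interval of the arc, and a monotone sequence eventually stays in one of these intervals. So for large $j$ the sign vector $s_{j+1}$ is a function of $s_j$.
\end{proof}

\begin{lemma}\label{lem:test}
Given $j$ and $p\ge1$ with $s_j=s_{j+p}$, it is decidable whether the signature is infinite and has period $p$ from $j$ on.
\end{lemma}

\begin{proof}
Let $\Lambda_i$ be the product of the linear maps of the first $i$ steps from $x_j$. The condition says that $\Lambda_i\Lambda_p^{\,t}u_j$ has sign $s_{j+i}$ for all $t\ge0$ and $0\le i<p$. The image of $\Lambda_p$ lies in a coordinate plane containing $u_j$. So each coordinate, as a function of $t$, satisfies a rational linear recurrence of order two. We must test whether such a sequence is identically zero or, after a change of sign, strictly positive.

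The first test needs two terms. The second fails if the characteristic roots are not real, since the sequence is then $a\mu^t\cos(t\theta+b)$ with $0<\theta<\pi$. If the roots are real, check the first two terms directly and split the rest according to the parity of $t$. Each part has the form $a\lambda^t+b\mu^t$ or $(a+bt)\lambda^t$, with computable real algebraic parameters and $\lambda,\mu>0$. After division by $\lambda^t$ it is constant or strictly monotone, so its first term and its limit decide the question.
\end{proof}

\begin{theorem}\label{thm:three}
Point-to-point reachability is decidable for multi-linear systems with at most three hyperplanes, in every dimension.
\end{theorem}

\begin{proof}
Simulate the trajectory from $x$ and apply Lemma~\ref{lem:test} to all pairs $j,p$ as they become available. By Lemma~\ref{lem:periodic} we find either its last piece, which settles the problem, or a period of its signature.

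In the second case the break points consist of a finite set and finitely many orbits of rational affine maps. Kannan and Lipton \cite{KL86} proved that it is decidable whether the orbit of a rational vector under a rational matrix contains a given rational vector. This covers affine maps by adding a coordinate. So we can decide whether a given rational point occurs as a break point after a given index.

If $y$ is reached, the trajectory from $y$ has a next break point $y'$, and $y'=x_j$ for some $j\ge1$. Test this, and find the least such $j$. Then test whether $y'$ occurs again. If it does not, check whether $y$ lies on the segment ending at $x_j$. If it does, the trajectory consists of finitely many distinct segments, and we check them all.
\end{proof}

\section{A Planar Map with Two Affine Pieces}

For odd integers $k,\rho\ge3$, put $K=2^k$, $R=2^\rho$ and
\[
F(x,w)=\Bigl(-2x,\,-\frac wR\Bigr),\qquad
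G(x,w)=\Bigl(1+Rw-\frac{x+w-1}{K},\,-Rw\Bigr).
\]
Let $T$ be equal to $F$ for $x<1/3$ and to $G$ for $x\ge1/3$. Both pieces are saddles. The map $F$ multiplies $x$ by $-2$ and $w$ by $(-2)^{-\rho}$. The map $G$ multiplies $x+w-1$ by $(-2)^{-k}$ and $w$ by $(-2)^{\rho}$. We show that, for suitable $k$ and $\rho$, the map $T$ simulates a queue machine.

\subsection{Additive Tag Systems}

\begin{definition}[Additive tag system]
An additive tag system has the alphabet $\ZZ_W$ of residues modulo $W$. Each symbol $\alpha$ has a finite list $E(\alpha)$ over $\ZZ_W$ and an increment $\gamma(\alpha)\in\ZZ_W$. Some symbols are declared halting.

A configuration consists of a finite queue of symbols and a register $C\in\ZZ_W$. A step removes the first symbol $\alpha$, appends $C+e$ for each $e$ in $E(\alpha)$ in order, and then replaces $C$ by $C+\gamma(\alpha)$. The system halts if and only if a halting symbol comes to the front of the queue.
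\end{definition}

The next proof adapts De Mol's simulation of Collatz-like functions by tag systems \cite{DM08}.

\begin{lemma}\label{lem:tag}
There is an additive tag system whose halting problem from configurations with a nonempty queue is r.e.-complete, and whose modulus has only prime factors congruent to $1$ modulo $4$.
\end{lemma}

\begin{proof}
A \textsc{Fractran} program is a finite list of positive fractions. A step multiplies a positive integer $\nu$ by the first fraction that gives an integer, and the program halts if there is none. By Conway \cite{C87}, some program has an r.e.-complete halting set. After renaming primes in the program and its inputs, we may assume that all its primes are congruent to $1$ modulo $4$.

Let $M$ be five times the product of the denominators, and write $\nu=Mj+\varphi$ with $0\le\varphi<M$. The residue $\varphi$ determines whether the program halts at $\nu$. If it does not, the next value is $a_\varphi j+b_\varphi$, for nonnegative integers $a_\varphi,b_\varphi$.

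Take $W=M^2$, and write $[i,\varphi]$ for the symbol $i+M\varphi$, where $0\le i\le3$ and $\varphi$ is read modulo $M$. Declare $[2,\varphi]$ halting for each halting residue $\varphi$. Use the following rules, where $\varphi$ ranges over the other residues.
\[
\begin{array}{c|l|c}
\alpha & E(\alpha) & \gamma(\alpha)\\ \hline
{[0,0]} & [2,0] & 0\\
{[1,0]} & [3,0] & 0\\
{[2,\varphi]} & [0,-\varphi],\ [1,1-\varphi],\dots,[1,b_\varphi-\varphi] & M(b_\varphi-\varphi)\\
{[3,\varphi]} & [1,1],\dots,[1,a_\varphi] & Ma_\varphi
\end{array}
\]
All remaining symbols have the empty list and increment zero.

Encode $\nu$ by the queue $[0,0][1,1][1,2]\cdots[1,\nu]$ and the register $M\nu$. After $\nu+1$ steps the queue is $[2,\varphi][3,\varphi]^j$ and the register is $M\varphi$. If $\varphi$ is halting, the system halts. Otherwise $j+1$ further steps give the encoding of $a_\varphi j+b_\varphi$.
\end{proof}

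We fix this tag system for the rest of the paper.

\subsection{The Map as a Machine on a Tape}

\begin{lemma}\label{lem:round}
Let $r\ge2$ and $1/2<m<1$, and put $\xi=m-1+(-2)^{-\rho r}$. From the point $((-2)^{-r}m,1)$, the map $T$ applies $F$ exactly $r$ times and then $G$ at least $r$ times. After these $2r$ steps, which we call a \emph{round}, the orbit is at $((-2)^{-kr}\xi,1)$.
\end{lemma}

\begin{proof}
After $i\le r$ applications of $F$ we have
\begin{equation}\label{eq:F}
x=(-2)^{i-r}m,\qquad w=(-2)^{-\rho i}.
\end{equation}
Here $x<1/4$ for $i<r$, and $x=m>1/2$ for $i=r$. After a further $i\le r$ applications of $G$ we have
\begin{equation}\label{eq:G}
x+w-1=(-2)^{-ki}\xi,\qquad w=(-2)^{-\rho(r-i)}.
\end{equation}
Since $|\xi|<1$, this gives $|x-1|\le1/4$ for $0<i<r$. So the branches are as claimed.
\end{proof}

\begin{definition}[Tape]
A tape is an infinite set $Z$ of positive even integers, called \emph{marks}. Each mark $z$ provides two \emph{sites}, $z-1$ and $z$. For a site $p$, put
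\[
m_Z(p)=\sum_{\text{sites } \tilde p\ge p}(-2)^{p-\tilde p}.
\]
A \emph{state} is a triple $(Z,p,r)$, where the \emph{head} $p$ is a site and $r\ge2$. Its \emph{pointer} is $N=p+\rho r$. The state is encoded by the point $((-2)^{-r}m_Z(p),1)$.
\end{definition}

Consecutive sites have opposite parity, so the series alternates and $1/2<m_Z(p)<1$. If $p'$ is the site after $p$ and $d=p'-p$, then
\begin{equation}\label{eq:m}
m_Z(p)=1+(-2)^{-d}m_Z(p')=1-2^{-d}m_Z(p').
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that the pointer $N$ of $(Z,p,r)$ is a mark and that $N-1>p'$. Then one round takes the encoding of this state to the encoding of $(Z\setminus\{N\},\,p',\,kr+d)$.
\end{lemma}

\begin{proof}
Put $Z'=Z\setminus\{N\}$. The two sites of $N$ contribute $(-2)^{p-N+1}+(-2)^{p-N}=-(-2)^{-\rho r}$ to $m_Z(p)$. Therefore $\xi=m_{Z'}(p)-1=(-2)^{-d}m_{Z'}(p')$. Now apply Lemma~\ref{lem:round}.
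\end{proof}

So the machine erases the mark at its pointer and moves its head to the next site. It has no other operation.

\subsection{Designing the Tape}

Let $\kappa\ge1$ bound the lengths of the lists $E(\alpha)$. Put $Q=7^{4\kappa}$, take a power of two $\Delta\ge8\kappa QW$, and put $L=8\Delta$ and $\varepsilon=2^{-5\Delta}$. The numbers $L,Q,W$ are pairwise coprime, and $-1$ is a square modulo $W$. By the Chinese remainder theorem we can fix $k,\rho>2L$ with
\[
k\equiv1\pmod L,\qquad k\equiv7\pmod Q,\qquad k^2\equiv-1\pmod W,\qquad \rho\equiv-k\pmod{LQW}.
\]
Both are odd. The pointer after the step of Lemma~\ref{lem:step} is $N'=p'+k(N-p)+\rho(p'-p)$, so
\begin{equation}\label{eq:ptr}
N'\equiv kN+(1-k)p'\pmod{LQW}.
\end{equation}

The three moduli play different roles. Modulo $L$ the pointer is constant, which ensures that it always hits a mark. Modulo $Q$ it depends only on the last few sites, which lets us single out the erasures that carry symbols. Modulo $W$ it stores the register.

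The tape will be a union of \emph{blocks}, one for each positive multiple $s$ of $L$. A block consists of a \emph{prefix} of marks, the mark $s$, called its \emph{center}, and a \emph{suffix} of marks. It is \emph{broken} if the center has been erased, and \emph{intact} otherwise.

A center $s$ is \emph{active} if $Q$ divides $s$. Its \emph{symbol} is then $\alpha=s\bmod W$, and we put $E_s=E(\alpha)$ and $\gamma_s=\gamma(\alpha)$. For an inactive center, $E_s$ is empty and $\gamma_s=0$.

Suppose the head runs through a block. Let $N$ be the pointer at the last site before the block, and $N^+$ the pointer at its last site. By \eqref{eq:ptr}, the pointers at all its sites are determined modulo $QW$ by $N$ and the residues of its marks.

\begin{lemma}\label{lem:block}
Let $E_s=(e_1,\dots,e_l)$. There are residues modulo $QW$ for $4\kappa$ prefix marks and $2l+1$ suffix marks, depending only on $s\bmod QW$, such that the following holds for every $N$.
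\begin{enumerate}
\item[(a)] If the block is intact, then $N^+\equiv N\pmod W$, and no pointer at its sites is divisible by $Q$.
\item[(b)] If the block is broken, then $kN^+\equiv-kN-\gamma_s\pmod W$, and exactly $l$ pointers at its sites are divisible by $Q$. They occur at odd sites, and their residues modulo $W$ are $kN+e_1,\dots,kN+e_l$, in this order.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the last prefix mark $u$, and call the suffix marks $v_1,v_1',\dots,v_l,v_l',v$. We can choose the residues modulo $W$ and modulo $Q$ independently.

\emph{Residues modulo $W$.} The numbers $2$, $k$ and $1-k$ are units, since $W$ is odd and $(1-k)(1+k)\equiv2$. Applying \eqref{eq:ptr} at $z-1$ and at $z$ shows that a mark $z$ acts on the pointer as the reflection
\[
N\mapsto c_z-N,\qquad c_z=2z-k-1.
\]
So the prefix acts as $N\mapsto N+\tau$ and the suffix as $N\mapsto\tau'-N$. Whatever the other marks are, we can obtain any $\tau$ by the choice of $u$ and any $\tau'$ by the choice of $v$. The intact block gives $N^+\equiv N+\tau+\tau'-c_s$. The broken block gives $N^+\equiv\tau'-\tau-N$. We therefore solve
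\[
\tau+\tau'\equiv c_s,\qquad k(\tau'-\tau)\equiv-\gamma_s,
\]
and choose a prefix with this $\tau$.

In the broken block an even number of marks precede $v_i$. So the pointer at $v_i-1$ is $kN+(1-k)v_i$ plus a constant determined by the earlier marks. Taking arbitrary residues for the $v_i'$, we choose $v_1,\dots,v_l$ in turn to make these pointers equal to $kN+e_i$. Finally we choose $v$ to obtain $\tau'$.

\emph{Residues modulo $Q$.} By \eqref{eq:ptr}, the pointer at a site is congruent to that site modulo $7$. Give the residue $2$ to $v$, to all $v_i'$, and to all prefix marks except $u$. Give $u$ the residue $2$ or $3$. No pointer at the sites of these marks is divisible by $7$.

The pointer $N^*$ at the site $u$ does not depend on $N$ modulo $Q$, because $k^{8\kappa}\equiv0$. In the intact block, the pointers at $s-1$ and $s$ are $7N^*$ and $49N^*$ plus constants depending only on $s$. At most one of these two sites is divisible by $7$. The two choices of $u$ give different values of $N^*$ modulo $7$, and hence different pointers modulo $Q$ at that site. We choose $u$ so that this pointer is nonzero.

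If $l=0$ we are done. Otherwise $s$ is active. Since $1-k$ is a unit, we can choose $v_1,\dots,v_l$ in turn so that in the broken block the pointer at $v_i-1$ is zero modulo $Q$. Then $v_i\equiv1\pmod7$, so the pointer at $v_i$ is nonzero in both versions of the block.

It remains to consider the sites $v_i-1$ of the intact block. The pointer just before the suffix is congruent modulo $7$ to $s\equiv0$ in the intact block, and to $2$ or $3$ in the broken block. The difference is a unit. The site $v_i-1$ has number $4i-3$ in the suffix, so there the two versions differ by $7^{4i-3}$ times a unit. As $4i-3<4\kappa$, the pointer in the intact block is nonzero.
\end{proof}

We now place the marks. Call a block \emph{halting} if its center is active and has a halting symbol. Put the suffix in $(s+2\Delta,s+3\Delta]$. Put the prefix in $(s-4\Delta,s-3\Delta]$ if the block is halting, and in $(s-2\Delta,s-\Delta]$ otherwise. Any $2QW$ consecutive integers include an even integer with a prescribed residue modulo $QW$. Since $\Delta\ge4\kappa\cdot2QW$, the marks fit in the required order. We place them periodically, with period $LQW$.

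Whichever centers are erased, the distance $d$ between consecutive sites is less than $L$, and
\begin{equation}\label{eq:gap}
d>5\Delta\ \text{ across the center of a broken halting block},\qquad d<5\Delta\ \text{ everywhere else}.
\end{equation}

\subsection{The Reduction}

\begin{lemma}\label{lem:orbit}
From a configuration of the tag system with a nonempty queue, one can compute a rational point $q_0$ whose orbit under $T$ has the following properties.
\begin{enumerate}
\item[(a)] It lies in $[-2,2]^2$ and avoids the line $x=1/3$. The branches it uses, in order of time, are $F^{r_0}G^{r_0}F^{r_1}G^{r_1}\cdots$ with all $r_i\ge2$.
\item[(b)] Every application of $G$ gives a point with $x+w>1-\varepsilon$. No application of $F$ gives a point with $x+w=1-\varepsilon$.
\item[(c)] The following are equivalent: the tag system halts; some application of $F$ gives a point with $x+w>1-\varepsilon$; the orbit enters the half-plane $x<-(1-\varepsilon)/2$.
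\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The initial state.} Let the queue be $\alpha_1\cdots\alpha_g$ and the register $C$. Choose centers $L<s_1<\dots<s_{2g-1}$ such that $s_{2i-1}$ is active with symbol $\alpha_i$ and each $s_{2i}$ is inactive. Let $Z_0$ be the union of all blocks, with these centers erased. Let $p_0$ be the last site of the first block. Since $k$ and $\rho$ are units modulo $LW$, we can choose $r_0\ge2$ so that $N_0=p_0+\rho r_0$ satisfies
\[
N_0>s_{2g-1},\qquad N_0\equiv0\pmod L,\qquad kN_0\equiv C\pmod W.
\]
Let $q_0$ encode $(Z_0,p_0,r_0)$. It is rational and computable because $Z_0$ is ultimately periodic.

\emph{The machine never stops.} We claim that Lemma~\ref{lem:step} applies forever, giving states $(Z_i,p_i,r_i)$ with pointers $N_i$. Inductively, the $N_i$ increase strictly, and by \eqref{eq:ptr} they are multiples of $L$. So each is a center that has not yet been erased. Also $N_i>p_i+4L$. Hence the hypothesis of the lemma holds, and no erasure affects the block being read or the next one.

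Put $s_{2g+i}=N_i$. The blocks that the head finds broken are exactly those with centers $s_1<s_2<\cdots$. Every $s_j$ with even $j$ is inactive. For $j<2g$ this holds by construction. For $j=2g$ we have $N_0\equiv p_0\equiv2\pmod7$, as $7$ divides $\rho$. For $j>2g$ it follows from Lemma~\ref{lem:block}, since $p_i$ is even when $i$ is even.

\emph{The simulation.} Consider the moment when the head is at the last site before the block $s_j$, for odd $j$. Associate a configuration with this moment. Its register is $kN\bmod W$, where $N$ is the current pointer. Its queue lists the symbols of the erased active centers ahead of the head, in increasing order of the centers. By Lemma~\ref{lem:block}(a), intact blocks change neither of these data. So for $j=1$ we obtain the given configuration.

To get from $j$ to $j+2$, the head passes the broken blocks $s_j$ and $s_{j+1}$, and the second is inactive. By Lemma~\ref{lem:block}(b), the current register $C$ changes as
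\[
C\ \mapsto\ -C-\gamma_{s_j}\ \mapsto\ C+\gamma_{s_j}.
\]
If $s_j$ is inactive, the configuration is unchanged. If $s_j$ is active, its symbol $\alpha$ leaves the front of the queue, and the symbols $C+e$ for $e$ in $E(\alpha)$ join the end. This is one step of the tag system. The head eventually passes every erased center. Therefore it meets a broken halting block if and only if the tag system halts.

\emph{The three properties.} Part (a) follows from \eqref{eq:F} and \eqref{eq:G}. By \eqref{eq:G}, every application of $G$ gives $|x+w-1|<2^{-k}<\varepsilon$.

Consider the round that starts from $(Z_i,p_i,r_i)$, and let $d=p_{i+1}-p_i$. All applications of $F$ but the last give $x+w\le3/8$. The last gives $x+w=m_{Z_{i+1}}(p_i)$. The least value of $x$ in the round is $-m_{Z_i}(p_i)/2$. By \eqref{eq:m}, both $m_{Z_i}(p_i)$ and $m_{Z_{i+1}}(p_i)$ lie strictly between $1-2^{-d}$ and $1-2^{-d-1}$. So both exceed $1-\varepsilon$ if $d>5\Delta$, and both are less than $1-\varepsilon$ if $d<5\Delta$. With \eqref{eq:gap}, this proves (b) and (c).
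\end{proof}

\begin{theorem}\label{thm:two}
There are odd integers $k,\rho\ge3$ and a rational $c>0$ such that the set of rational points whose orbit under the two-piece map $T$ enters the half-plane $x<-c$ is r.e.-complete.
\end{theorem}

\begin{proof}
Take $c=(1-\varepsilon)/2$ and combine Lemmas~\ref{lem:tag} and~\ref{lem:orbit}.
\end{proof}

One piece is not enough. For a rational affine map of the plane, avoiding a rational open half-plane means that a linear recurrence sequence of order at most three stays nonnegative, and this is decidable \cite{OW14}. To get a point as the target in Theorem~\ref{thm:two}, we use a third piece that sends the half-plane to $(3,3)$.

Until the target is reached, the line $x+w=1-\varepsilon$ separates the points produced by $F$ from those produced by $G$. Thus only an injective restriction of $T$ is used. This is what allows us to turn $T$ into a flow in three dimensions.

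\section{Undecidability for Four Planes}

We identify $\RR^3$ with $\{\ell\in\RR^4:\ell_1+\ell_2+\ell_3+\ell_4=1\}$ and use the four planes $\ell_i=0$. They bound fifteen open cells, one of which is a tetrahedron. We call the 2-dimensional cells \emph{faces}. The tetrahedron will choose between $F$ and $G$, and each of the two maps will be computed in seven of the other open cells.

\subsection{Labeled Triangles}

\begin{definition}[Labeled triangle]
A labeled triangle consists of three noncollinear rational points of $\RR^2$ with distinct labels from $\{1,2,3,4\}$. Its \emph{chart} $\beta$ sends $q\in\RR^2$ to the vector of its barycentric coordinates, with $0$ at the missing label.
\end{definition}

A chart is an affine bijection from $\RR^2$ to one of the four planes. The next lemma says that replacing one vertex amounts to moving in a constant direction.

\begin{lemma}\label{lem:pivot}
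Let two labeled triangles with charts $\beta$ and $\beta'$ miss the labels $j$ and $i\ne j$, respectively. Suppose that they have the same vertices at the other two labels. Then there is a rational vector $v\ne0$ such that $\beta'(q)-\beta(q)=\beta_i(q)\,v$ for all $q$.
\end{lemma}

\begin{proof}
The affine map $\beta'-\beta$ vanishes at the two common vertices. So it vanishes on the line through them, which is the zero set of $\beta_i$. It is therefore $\beta_i$ times a constant vector $v$, and $v_i=-1$.
\end{proof}

In the plane of $T$ we now use the coordinates $X=x-1/3$ and $Y=x+w-(1-\varepsilon)$. The linear parts of $F$ and $G$ become
\[
(X,Y)\mapsto\Bigl(-2X,\ -2X-\frac{Y-X}{R}\Bigr),\qquad
(X,Y)\mapsto\Bigl(R(Y-X)-\frac YK,\ -\frac YK\Bigr).
\]
For a large integer $\Omega$, define the points
\begin{gather*}
V_1=\Omega(-1,0),\quad V_2=\Omega(1,0),\quad V_3=\Omega(0,-1),\quad V_4=\Omega(0,1),\\
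A=\Omega(-2R,2R),\quad A'=\Omega(2R,0),\quad A''=\Omega(-1,4R-3),\\
D=\Omega(-3,-6),\quad D'=\Omega(3,3),\quad B_i=F^{-1}(V_i),\quad U_i=G^{-1}(V_i).
\end{gather*}
Up to terms independent of $\Omega$, we have
\[
B_2=-B_1=\Omega\bigl(-\tfrac12,\,R-\tfrac12\bigr),\qquad B_3=\Omega(0,R),\qquad U_1=-U_2=\Omega(1/R,\,0).
\]

Table~\ref{tab:rows} lists two chains of labeled triangles. The position of a vertex is its label, and a dot marks the missing label. We write $\beta^{F_i}$ and $\beta^{G_i}$ for their charts.

\begin{table}[ht]
\centering
\small
$\begin{array}{c|l|l|c|c}
\text{row} & \text{triangle} & \text{weights} & \text{face} & \text{next open cell}\\ \hline
F_0 & (V_1,\cdot,V_3,V_4) & (0,0,1,1) & (+,0,+,+) & (+,-,+,+)\\
F_1 & (V_1,A,\cdot,V_4) & (2R,-1,0,2R) & (+,-,0,+) & (+,-,-,+)\\
F_2 & (\cdot,A,A',V_4) & (0,-1,-1,2R) & (0,-,-,+) & (-,-,-,+)\\
F_3 & (A,\cdot,A',V_4) & (-1,0,-1,2R) & (-,0,-,+) & (-,+,-,+)\\
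F_4 & (A,B_2,A',\cdot) & (1-2R,4R,2-2R,0) & (-,+,-,0) & (-,+,-,-)\\
F_5 & (A,B_2,\cdot,A'') & (-1,8R,0,-2R) & (-,+,0,-) & (-,+,+,-)\\
F_6 & (\cdot,B_2,B_3,A'') & (0,2R,2R-2,-R) & (0,+,+,-) & (+,+,+,-)\\
F_7 & (B_1,B_2,B_3,\cdot) & (1,1,0,0) & (+,+,+,0) & (+,+,+,+)\\ \hline
G_0 & (\cdot,V_2,V_3,V_4) & (0,0,1,1) & (0,+,+,+) & (-,+,+,+)\\
G_1 & (D,\cdot,V_3,V_4) & (0,0,1,1) & (-,0,+,+) & (-,-,+,+)\\
G_2 & (D,D',V_3,\cdot) & (-1,-1,3,0) & (-,-,+,0) & (-,-,+,-)\\
G_3 & (\cdot,D',V_3,D) & (0,-1,3,-1) & (0,-,+,-) & (+,-,+,-)\\
G_4 & (U_1,D',\cdot,D) & (3R,-2,0,-1) & (+,-,0,-) & (+,-,-,-)\\
G_5 & (U_1,\cdot,D',D) & (3R,0,-2,-1) & (+,0,-,-) & (+,+,-,-)\\
G_6 & (U_1,U_2,D',\cdot) & (1,1,0,0) & (+,+,-,0) & (+,+,-,+)\\
G_7 & (U_1,U_2,\cdot,U_4) & (1,1,0,0) & (+,+,0,+) & (+,+,+,+)
\end{array}$
\caption{The two cycles. The sixteen faces are distinct. The only open cell that occurs twice is the tetrahedron $(+,+,+,+)$.}
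\label{tab:rows}
\end{table}

\begin{lemma}\label{lem:signs}
For all sufficiently large $\Omega$, the triangles of Table~\ref{tab:rows} are nondegenerate and the following holds for every point $q$ with $|x|,|w|\le2$.
\begin{enumerate}
\item[(a)] If $X(q)<0$, then $\beta^{F_i}(q)$ lies in the face of row $F_i$ for $0\le i\le6$. The same holds for $i=7$ if $Y(Fq)<0$. If $Y(Fq)>0$, then $\beta^{F_7}(q)$ has signs $(+,+,-,0)$.
\item[(b)] If $X(q)>0$ and $Y(Gq)>0$, then $\beta^{G_i}(q)$ lies in the face of row $G_i$ for $0\le i\le7$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $q$ and all vertices by $\Omega$. This does not change barycentric coordinates. As $\Omega\to\infty$, the point $q/\Omega$ tends to the origin uniformly, and the vertices converge.

In each row the three limit vertices span $\RR^2$. Substitution shows that their linear combination with the listed weights is zero. For example, row $F_4$ gives
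\[
(1-2R)(-2R,2R)+4R\bigl(-\tfrac12,R-\tfrac12\bigr)+(2-2R)(2R,0)=(0,0).
\]
In every row the weights have a positive sum. So the limit triangle is nondegenerate, and the chart at $q$ converges uniformly to the vector of weights divided by its sum. This gives the required sign for every coordinate with a nonzero weight.

Six rows have a vertex with weight zero. We compute the corresponding coordinates exactly, using in the second line that barycentric coordinates are invariant under $F$ and $G$:
\begin{align*}
\beta^{F_0}_1(q)&=-\frac{X(q)}{\Omega}, &
\beta^{G_0}_2(q)&=\frac{X(q)}{\Omega}, &
\beta^{G_1}_1(q)&=-\frac{X(q)}{3\Omega},\\
\beta^{F_7}_3(q)&=-\frac{Y(Fq)}{\Omega}, &
\beta^{G_7}_4(q)&=\frac{Y(Gq)}{\Omega}, &
\beta^{G_6}_3(q)&=\frac{Y(Gq)}{Y(GD')}.
\end{align*}
Finally, $Y(GD')$ is $-3\Omega/K$ plus a constant, which is negative for large $\Omega$. All signs are therefore as claimed.
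\end{proof}

\subsection{The System}

Fix $\Omega$ as in Lemma~\ref{lem:signs}, and so large that the first two coordinates in rows $F_7$ and $G_7$, which tend to $1/2$, exceed $1/4$. We define a system $\mathcal H$ as follows.
\begin{enumerate}
\item Consecutive rows within either chain satisfy the hypothesis of Lemma~\ref{lem:pivot}. Take $i$ and $v$ from that lemma. Give the face and the next open cell of the earlier row the vector $\pm v$, where the sign is that of $\ell_i$ on this face.
\item Give the tetrahedron and the faces of rows $F_7$ and $G_7$ the vector $(-1,-1,1,1)$.
\item Give the face $H=(+,+,0,-)$ the vector $(-1,0,0,1)$. Give its edges $(0,+,0,-)$ and $(+,+,0,0)$ the vectors $(0,-1,0,1)$ and $(-1,1,0,0)$, respectively.
\item Give all other cells the zero vector.
\end{enumerate}
The face $H$ does not occur in the table, and no cell receives two different vectors. Every vector has coordinate sum zero, so $\mathcal H$ is a system on $\RR^3$. By item 3, each trajectory that arrives in $H$ reaches the vertex $y^*=(0,1,0,0)$ in at most two more steps.

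Let $\sigma_F$ and $\sigma_G$ be the two sequences of eight faces in Table~\ref{tab:rows}.

\begin{theorem}\label{thm:four}
For the 3-dimensional system $\mathcal H$ with four planes, the set of rational points from which $y^*$ is reachable is r.e.-complete. The same holds with the face $H$ as the target.

The trajectories used in the reduction are bounded and not Zeno, and they cross faces transversally until they meet $H$. Those that miss the target are hypercycles of the two cycles $\sigma_F$ and $\sigma_G$.
\end{theorem}

\begin{proof}
Given a configuration of the tag system, let $q_0,q_1,\dots$ be the orbit from Lemma~\ref{lem:orbit}. Start the trajectory at the rational point $\beta^{F_0}(q_0)$. We show by induction that, unless it has met $H$, it passes through $\beta^{F_0}(q_j)$ if $X(q_j)<0$, and through $\beta^{G_0}(q_j)$ if $X(q_j)>0$. By Lemma~\ref{lem:orbit}(a) and (b) there are three cases.

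\emph{Case 1: $X(q_j)<0$ and $Y(Fq_j)<0$.} By Lemma~\ref{lem:signs}, the points $\beta^{F_0}(q_j),\dots,\beta^{F_7}(q_j)$ lie in the listed faces. Their signs show that the open segment between two consecutive points lies in the listed open cell. By Lemma~\ref{lem:pivot}, it has the direction assigned to that cell. So these points are successive break points.

Consider the projection
\[
\pi(\ell)=\sum_{i=1}^4\ell_iV_i=\Omega\,(\ell_2-\ell_1,\ \ell_4-\ell_3).
\]
Since $F(B_i)=V_i$, we have $\pi(\beta^{F_7}(q_j))=Fq_j=q_{j+1}$. The trajectory now crosses the tetrahedron, where $\pi$ stays constant. If $X(q_{j+1})<0$, then $\ell_2$ vanishes first and the exit point is $\beta^{F_0}(q_{j+1})$. If $X(q_{j+1})>0$, then $\ell_1$ vanishes first and the exit point is $\beta^{G_0}(q_{j+1})$.

\emph{Case 2: $X(q_j)>0$ and $Y(Gq_j)>0$.} The same argument applies to the rows $G_0,\dots,G_7$, using $G(U_i)=V_i$.

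\emph{Case 3: $X(q_j)<0$ and $Y(Fq_j)>0$.} The trajectory reaches $\beta^{F_6}(q_j)$, which has signs $(0,+,+,-)$. It then moves towards $\beta^{F_7}(q_j)$, which has signs $(+,+,-,0)$. So $\ell_3$ vanishes before $\ell_4$, and the next break point lies in $H$. From there the trajectory reaches $y^*$.

By Lemma~\ref{lem:orbit}(c), Case 3 occurs if and only if the tag system halts. If it never occurs, the trajectory stays in the faces and open cells of the table, so it avoids $H$ and $y^*$. Its signature is then $\sigma_F^{r_0}\sigma_G^{r_0}\sigma_F^{r_1}\sigma_G^{r_1}\cdots$. With Lemma~\ref{lem:tag}, this proves completeness for both targets.

The trajectories are bounded because the points $q_j$ are. Each passage through the tetrahedron takes time $\min(\ell_1,\ell_2)>1/4$, evaluated at the entry point, so they are not Zeno.
\end{proof}

\begin{corollary}
Consider multi-linear systems on $\RR^n$ whose velocity depends only on the signs of the $n$ coordinates. Point-to-point reachability is decidable for $n\le3$ and undecidable for $n\ge4$.
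\end{corollary}

\begin{proof}
The first claim is a case of Theorem~\ref{thm:three}. For the second, use the vectors of $\mathcal H$ on $\RR^4$, with the zero vector for the new sign vectors. The hyperplane $\sum\ell_i=1$ is invariant and carries $\mathcal H$. Any further coordinates stay constant.
\end{proof}

\section{Conclusions}

Point-to-point reachability for multi-linear systems becomes undecidable exactly when a fourth hyperplane is allowed. Three hyperplanes give a flow on a sphere, where the planar argument still works. Four planes leave room for two cycles that share a cell, and the alternation between these cycles can carry an arbitrary computation.

In particular, no algorithm can tell in general whether a trajectory will follow a given hypercycle forever. The cycles of $\mathcal H$ are not $\lambda$-cycles, because the points in \eqref{eq:F} are not collinear. Our construction thus says nothing against the procedure of \cite{TF11}. It shows that a simple partition and a simple signature cannot replace a restriction on the return maps.

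Our system has few planes but very large coefficients. We do not know whether small coefficients suffice, or how few convex regions are needed. For planar maps with two pieces our target is a half-plane, and the case of a single target point is not settled here.

\end{document}
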